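# A SHORT PROOF OF THE ONLINE CONTROL GUARANTEES FOR SMART-GRID POWERED MIMO DOWNLINKS, WITH CORRECTED FEASIBILITY CONDITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An elementary proof is given for the main theorem of Chen, Chen, Wang and Giannakis on stochastic subgradient based online control (SGOC) of a smart-grid powered MIMO downlink. For bounded i.i.d. states, one inequality for a shifted quadratic potential yields their throughput guarantee, with a smaller constant. Feasibility follows by comparing each decision with two alternatives: not transmitting, and not using the battery. It is proved under three conditions: the cost multiplier starts in a specified interval, the budget covers a silent slot with full charging, and the stepsize exceeds a threshold. The published threshold suffices when purchase prices are at most one, but needs a correction in general. Counterexamples show that none of the three conditions can be omitted.

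**Index Terms**— MIMO broadcast channels, smart grids, energy storage, stochastic dual subgradient method.

## 1. INTRODUCTION

A base station (BS) with renewable generation and a battery must decide in each slot how much energy to radiate, store and trade. Chen, Chen, Wang and Giannakis [1] proposed the SGOC algorithm for maximizing its throughput under an average cost budget. Their Theorem 1 states that SGOC is feasible for stepsizes $\mu\ge\underline\mu$, and comes within $\mu M$ of the offline optimum. The proof is outlined in [1] and deferred to [2]. It convexifies the problem through uplink-downlink duality, passes to a relaxed problem, and uses the structure of the policy to bound two coupled virtual queues.

The underlying method is due to Urgaonkar et al. [3], and was adapted to cellular systems in [4, 5]. In [3], a shifted battery level is confined by a threshold argument, and performance is compared with an optimal stationary randomized policy for a relaxation. The general analysis in [6] also compares with randomized policies.

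We give a proof that needs no convexity, uplink-downlink duality, relaxed problem or comparison policy, and that never solves the per-slot problem. It uses a linear bound on the rate, bounds on the slope of the cost, and the strong law of large numbers. The coupling of the queues reduces to a single substitution.

Several ingredients are borrowed. The battery shift and the one-sided charging tests follow [3, Lemma 2], and the order of the two queue bounds follows [1]. Telescoping a quadratic against the dual function is standard for subgradient methods [7, 8]. Shifted quadratics appear, for other purposes, in [9, 10]. The shift used here absorbs the negative costs that arise when energy is sold.

For bounded i.i.d. states, the throughput claim of [1] is proved in full, for every stepsize. *The feasibility claim is false as printed.* It lacks a condition on the budget, its stepsize threshold lacks a factor $\alpha^{\max}$, and it leaves one initial multiplier unspecified. We prove it with these points repaired and show that each repair is needed.

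The text of [2] was not available for this work, so our comparisons are with the outline in [1] and the proofs in [3, 6]. The author recalls that [2] uses weak duality and assumes a budget condition like (A2) below, and claims neither as new.

Section 2 fixes the model. Section 3 contains the proof, Section 4 gives the counterexamples, and Section 5 concludes.

## 2. SYSTEM MODELING

We use the model of [1], writing $x_t$ for the transmit power $P_{x,t}$ and $b_t$ for the battery increment $P_{b,t}$.

### 2.1. MIMO Downlink Channels

In slot $t=0,1,\dots$, user $k$ has channel matrix $\boldsymbol H_{k,t}$ and weight $w_k\ge0$. Under dirty paper coding [11] with transmit covariances $\boldsymbol S_k\succeq\boldsymbol 0$, its rate is

$$r_k=\log\big|\boldsymbol A_k+\boldsymbol H_{k,t}\boldsymbol S_k\boldsymbol H_{k,t}^\dagger\big|-\log|\boldsymbol A_k|,\tag{1}$$

where $\boldsymbol A_k\succeq\boldsymbol I$ is the covariance of noise plus uncancelled interference. Let $R_t(x)$ be the maximum of $\sum_k w_kr_k$ over all encoding orders and covariances with $\sum_k\operatorname{tr}\boldsymbol S_k\le x$. Time sharing cannot increase this linear objective. The function $R_t$ is continuous and nonnegative, with $R_t(0)=0$.

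As in [1], the slopes $R_t'(0)$ are bounded by a finite positive constant $\rho:=R'(0)$.

### 2.2. Smart Grid Operations

The BS harvests $E_t\in[0,E^{\max}]$, buys at price $\alpha_t$, and sells at price $\beta_t\le\beta^{\max}$, where $0<\beta^{\min}\le\beta_t<\alpha_t\le\alpha^{\max}$. The state of slot $t$ is $\xi_t:=(\{\boldsymbol H_{k,t}\}_k,E_t,\alpha_t,\beta_t)$. A decision is a pair

$$(x,b)\in\mathcal F:=[0,P_g^{\max}-P_c]\times[P_b^{\min},P_b^{\max}],$$

where $P_c>0$ is the circuit power and $P_b^{\min}<0<P_b^{\max}$. The battery obeys $C_{t+1}=C_t+b_t$, starting from $C_0\in[C^{\min},C^{\max}]$, with $C^{\min}<C^{\max}$.

With $y=P_c+x+b-E_t$, the transaction cost is

$$g_t(x,b):=\alpha_t[y]^+-\beta_t[-y]^+.$$

Hence, **raising $x$ or $b$ by $h\ge0$ raises $g_t$ by between $\beta^{\min}h$ and $\alpha^{\max}h$.** Moreover, on $\mathcal F$,

$$-\beta^{\max}(E^{\max}-P_b^{\min})\le g_t\le\alpha^{\max}(P_g^{\max}+P_b^{\max}).\tag{2}$$

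Let $\Gamma$ be the larger of the absolute values of the two bounds in (2), and let $B:=\max\{P_b^{\max},-P_b^{\min}\}$. For a budget $G^{\max}$, set

$$M_0:=\tfrac12(B^2+\Gamma^2),\qquad \delta:=\big[\alpha^{\max}(P_g^{\max}+P_b^{\max})-G^{\max}\big]^+.$$

The constant of [1] is $M=M_0+\frac12(G^{\max})^2$.

## 3. DYNAMIC RESOURCE ALLOCATION

A schedule $\{(x_t,b_t)\}\subset\mathcal F$ is *feasible* if

$$C^{\min}\le C_t\le C^{\max}\ \ \forall t,\qquad \limsup_{T\to\infty}\frac1T\sum_{t<T}g_t(x_t,b_t)\le G^{\max}.\tag{3}$$

Let $R^*$ be the supremum of $\limsup_T\frac1T\sum_{t<T}R_t(x_t)$ over feasible schedules, which may depend on the entire realization of the states. This is problem (7) of [1], without presupposing that limits exist. Since $R^*$ is defined per realization, bounds involving it are understood almost surely (a.s.).

### 3.1. A Linear Bound on the Rate

**Lemma 1** *For all $x\ge0$, $R_t(x)\le\rho x$.*

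*Proof.* For $\boldsymbol X\succeq\boldsymbol 0$ we have $\log|\boldsymbol I+\boldsymbol X|\le\operatorname{tr}\boldsymbol X$. As $\boldsymbol A_k\succeq\boldsymbol I$, (1) gives $r_k\le\|\boldsymbol H_{k,t}\|^2\operatorname{tr}\boldsymbol S_k$, in the spectral norm. Thus $R_t(x)\le c_tx$, where $c_t:=\max_kw_k\|\boldsymbol H_{k,t}\|^2$. Beamforming to a maximizing user gives $R_t(x)\ge w_k\log(1+\|\boldsymbol H_{k,t}\|^2x)$. Therefore $c_t=R_t'(0)\le\rho$. ∎

### 3.2. Stochastic Subgradient Online Control

For $\boldsymbol\lambda=(\lambda_1,\lambda_2)$ with $\lambda_1\ge0$, define

$$\ell_t(x,b;\boldsymbol\lambda):=R_t(x)-\lambda_1\big(g_t(x,b)-G^{\max}\big)-\lambda_2b,\qquad d_t(\boldsymbol\lambda):=\max_{\mathcal F}\ell_t(\cdot\,;\boldsymbol\lambda).$$

**SGOC** [1, (12) and (14)]: Fix $\mu>0$ and a deterministic $\boldsymbol\lambda^0$ with $\lambda_1^0\ge0$. In slot $t$, choose $(x_t,b_t)\in\mathcal F$ maximizing $\ell_t(\cdot\,;\boldsymbol\lambda^t)$, with any causal measurable tie-breaking rule. Writing $g_t$ for $g_t(x_t,b_t)$, update

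$$\lambda_1^{t+1}=\big[\lambda_1^t+\mu(g_t-G^{\max})\big]^+,\qquad\lambda_2^{t+1}=\lambda_2^t+\mu b_t.\tag{4}$$

(The restatement [1, (13)] lists a further constraint $P_t\ge0$. It is absent from both the problem and the definition of SGOC, and we do not impose it.)

Set

$$\Lambda:=\frac{\rho}{\beta^{\min}}+\mu\delta,\qquad C^\circ:=C^{\min}-P_b^{\min}+\frac{\alpha^{\max}\Lambda}{\mu}.$$

The initialization in [1, Theorem 1] is exactly $\lambda_2^0=\mu(C_0-C^\circ)$. We adopt it throughout, so that by (4),

$$\lambda_2^t=\mu(C_t-C^\circ)\quad\forall t.\tag{5}$$

### 3.3. Performance Guarantees

We begin with throughput. Define the potential

$$\Phi_t:=\frac1{2\mu}\Big[(\lambda_1^t+\mu G^{\max})^2+(\lambda_2^t)^2\Big].$$

**Lemma 2** *If the states are i.i.d., then for every $\mu>0$ and $T\ge1$,*

$$\frac1T\sum_{t<T}\mathbb E[R_t(x_t)]\ge R^*-\mu M_0-\frac{\Phi_0}{T}.$$

*Proof.* Let $D(\boldsymbol\lambda):=\mathbb E[d_0(\boldsymbol\lambda)]$ and $D^*:=\inf_{\lambda_1\ge0,\,\lambda_2}D(\boldsymbol\lambda)$. For fixed $\boldsymbol\lambda$, any feasible schedule $(x_t',b_t')$ satisfies

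$$\sum_{t<T}R_t(x_t')\le\sum_{t<T}d_t(\boldsymbol\lambda)+\lambda_1\sum_{t<T}\big(g_t(x_t',b_t')-G^{\max}\big)+\lambda_2(C_T'-C_0).$$

Divide by $T$. The $d_t(\boldsymbol\lambda)$ are bounded and i.i.d., so (3) and the strong law give $R^*\le D(\boldsymbol\lambda)$ a.s. Taking $\boldsymbol\lambda$ along a minimizing sequence yields $R^*\le D^*$ a.s.

Now consider SGOC. By (4),

$$\lambda_1^{t+1}+\mu G^{\max}=\max\{\lambda_1^t+\mu g_t,\ \mu G^{\max}\}.$$

Using $(\max\{u,v\})^2\le u^2+v^2$ and expanding,

$$\begin{aligned}\Phi_{t+1}-\Phi_t&\le\lambda_1^t(g_t-G^{\max})+\lambda_2^tb_t+\tfrac\mu2(g_t^2+b_t^2)\\&\le R_t(x_t)-d_t(\boldsymbol\lambda^t)+\mu M_0.\end{aligned}\tag{6}$$

For each $t$, all terms are bounded. Since $\boldsymbol\lambda^t$ is independent of $\xi_t$, we have $\mathbb E[d_t(\boldsymbol\lambda^t)]=\mathbb E[D(\boldsymbol\lambda^t)]\ge D^*$. Take expectations in (6), sum over $t<T$, and use $\Phi_T\ge0$. ∎

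The shift in $\Phi_t$ matters. Without it, the usual estimate leaves $(g_t-G^{\max})^2$ in (6), which exceeds $g_t^2+(G^{\max})^2$ when energy is sold and $G^{\max}>0$. That estimate would not directly give even the constant $M$.

Feasibility needs no statistical assumption. It uses the following conditions.

- **(A1)** $0\le\lambda_1^0\le\Lambda$; for instance, $\lambda_1^0=0$.
- **(A2)** $g_t(0,P_b^{\max})\le G^{\max}$ for all $t$. This holds if $G^{\max}\ge\alpha^{\max}(P_c+P_b^{\max})$.
- **(A3)** $C^\circ+P_b^{\max}\le C^{\max}$.

Condition (A3) is the stepsize condition. With $W:=C^{\max}-C^{\min}+P_b^{\min}-P_b^{\max}$, it says that $W>\alpha^{\max}\delta$ and

$$\mu\ge\frac{\alpha^{\max}\rho}{\beta^{\min}(W-\alpha^{\max}\delta)}.\tag{7}$$

The threshold printed in [1] is $\underline\mu=\alpha^{\max}\rho/[\beta^{\min}(W-\delta)]$, which presupposes $W>\delta$. Thus $\mu\ge\underline\mu$ implies (A3) whenever $\alpha^{\max}\le1$ or $\delta=0$.

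**Lemma 3** *Under (A1)–(A3), $\lambda_1^t\le\Lambda$ and $C^{\min}\le C_t\le C^{\max}$ for all $t$.*

*Proof.* The bounds hold at $t=0$. Assume them at $t$. The decision $(x_t,b_t)$ scores at least as well in $\ell_t$ as $(0,b_t)$ and as $(x_t,0)$. By Lemma 1 and the slope bounds on $g_t$, these two comparisons give

$$\lambda_1^t\beta^{\min}x_t\le\rho x_t,\qquad \lambda_2^tb_t\le\alpha^{\max}\lambda_1^t[-b_t]^+.\tag{8}$$

The multiplier $\lambda_1$ can rise only if $g_t>G^{\max}$, which forces $x_t>0$ by (A2). Then (8) gives $\lambda_1^t\le\rho/\beta^{\min}$, and by (2) the rise is at most $\mu\delta$. So $\lambda_1^{t+1}\le\Lambda$.

If the battery charges, (8) gives $\lambda_2^t\le0$. By (5), $C_t\le C^\circ$, so $C_{t+1}\le C^{\max}$ by (A3).

If it discharges, (8) gives $\lambda_2^t\ge-\alpha^{\max}\lambda_1^t\ge-\alpha^{\max}\Lambda$. By (5), $C_t\ge C^{\min}-P_b^{\min}$, so $C_{t+1}\ge C^{\min}$. ∎

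The main result follows.

**Theorem 1** *In the model of Section 2, run SGOC with $\mu>0$, $\lambda_1^0\ge0$, and*

$$\lambda_2^0=\mu C_0-\mu C^{\min}+\mu P_b^{\min}-\alpha^{\max}\Big(\frac{R'(0)}{\beta^{\min}}+\mu\delta\Big).$$

*(a) If the states are i.i.d., then*

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[R_t(x_t)]\ \ge\ R^*-\mu M_0\ \ge\ R^*-\mu M.$$

*(b) Under (A1)–(A3), the schedule is feasible on every sample path. If $\alpha^{\max}\le1$ or $\delta=0$, then (A3) may be replaced by $\mu\ge\underline\mu>0$.*

*Proof.* For (a), let $T\to\infty$ in Lemma 2. For (b), Lemma 3 gives the battery constraint. Summing (4) gives $\mu\sum_{t<T}(g_t-G^{\max})\le\lambda_1^T\le\Lambda$, which implies the budget constraint. ∎

## 4. COUNTEREXAMPLES

We show that none of (A1)–(A3) can be omitted from Theorem 1(b).

**The initial multiplier.** Let $C_0=C^{\min}$ and $\lambda_1^0>-\lambda_2^0/\beta^{\min}$. Then $\ell_0$ strictly decreases in $b$, so $b_0=P_b^{\min}$ and $C_1<C^{\min}$. Some upper bound on $\lambda_1^0$ is therefore required.

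**The stepsize.** Take any system in which (A3) fails. We can then choose

$$\max\{C^{\min},C^{\max}-P_b^{\max}\}<C_0<\min\{C^\circ,C^{\max}\},\qquad\lambda_1^0=0.$$

By (5), $\lambda_2^0<0$, so $b_0=P_b^{\max}$ and $C_1>C^{\max}$. Hence, given (A2), condition (A3) is necessary and sufficient for feasibility from all initializations allowed by Theorem 1(b).

In particular, the printed choice $\mu=\underline\mu$ fails whenever $\alpha^{\max}>1$ and $\delta>0$. For example, take

$$\rho=\beta^{\min}=P_c=P_b^{\max}=-P_b^{\min}=1,\quad\alpha^{\max}=P_g^{\max}=2,\quad G^{\max}=4,$$

with $C^{\min}=0$ and $C_0=C^{\max}=6$. Then (A2) holds, $\delta=2$, $\underline\mu=1$, and $\boldsymbol\lambda^0=(0,-1)$. The first decision gives $C_1=7$. The simulations in [1] have $\alpha^{\max}=1$, where the two thresholds coincide.

**The budget.** Fix any $\mu>0$ and any budget with

$$\alpha^{\max}P_c\le G^{\max}<\alpha^{\max}(P_c+P_b^{\max}).$$

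The idle schedule is feasible. We construct an i.i.d. system in which SGOC is not.

Choose $0<a<a'<\alpha^{\max}$ with $\epsilon:=a(P_c+P_b^{\max})-G^{\max}>0$. Let the channel be constant, let $E_t=0$, and break ties deterministically. Each slot is independently *cheap*, with $(\alpha_t,\beta_t)=(a,a/2)$, or *dear*, with $(\alpha_t,\beta_t)=(\alpha^{\max},a')$, with equal probabilities. Take $P_b^{\min}=-L$, $C_0=C^{\min}$ and $\lambda_1^0=0$.

Put $s_t:=-\lambda_2^t-a\lambda_1^t$. Then $s_0=\mu L+\alpha^{\max}\Lambda$, and $\Lambda$ does not depend on $L$. In a cheap slot with $s_t>0$, the function $\ell_t$ strictly increases in $b$. So $b_t=P_b^{\max}$, and $\lambda_1$ rises by at least $\mu\epsilon$. Along an initial run of cheap slots, $s_t$ thus first becomes nonpositive at a time $n$ with

$$1\le n<1+\frac{L+\alpha^{\max}\Lambda/\mu}{P_b^{\max}+a\epsilon}.$$

For large $L$, this implies $nP_b^{\max}<L$.

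Suppose that slot $n$ is dear. Since $-\lambda_2^n\le a\lambda_1^n<a'\lambda_1^n$, the function $\ell_n$ strictly decreases in $b$. Hence $b_n=-L$, and

$$C_{n+1}=C^{\min}+nP_b^{\max}-L<C^{\min}.$$

This event has probability $2^{-n-1}$. The trajectory does not depend on $C^{\max}$, which can be taken so large that (A3) and $\mu\ge\underline\mu>0$ both hold. Therefore $\alpha^{\max}(P_c+P_b^{\max})$ is the least budget for which Theorem 1(b) holds for all price laws and all values of $P_b^{\min}$.

## 5. CONCLUSIONS

The guarantees of SGOC follow from the potential inequality (6) and the two comparisons (8). For bounded i.i.d. states, the throughput gap is at most $\mu M_0\le\mu M$ for every stepsize. Feasibility holds on every sample path under (A1)–(A3), and can fail if any one of them is removed.
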